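\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\F{\mathbb{F}}
\def\Cc{\mathcal{C}}\def\1{\mathbf{1}}\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Lower Bounds for the Neural Network Facelift\\ of BSDEs with a Constraint on the Gains-Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The scheme of Kharroubi, Lim and Warin for constrained backward stochastic differential equations (BSDEs) computes facelifts with one-hidden-layer networks that dominate the payoff and satisfy a gradient constraint. We show that, in dimension $d$ and at fixed accuracy, this step requires $\exp(\frac d2\log d+O(d))$ neurons in the worst case, and that this number suffices. The lower bound allows arbitrary weights and continuous activation functions. It is attained by a payoff which is itself a one-hidden-layer network with $O(d^3)$ neurons. The positive part of this payoff takes values in $[0,1]$ and has price at most $2^{-d}$, but below the threshold the step returns almost the constant $1$. We then show that more layers do not remove the obstruction, although two hidden layers of polynomial width approximate every facelift under the gradient constraint alone.
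\end{abstract}

\section{Introduction}
In this paper, we determine how many neurons are needed to enforce a convex constraint in a BSDE by the method of \cite{KLW}. The object to be computed is the minimal solution to
\[
Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)ds-\int_t^TZ_s\cdot dW_s+K_T-K_t,\qquad Z\in\sigma^\top(X)\Cc,
\]
where $X$ is a $d$-dimensional diffusion with volatility $\sigma$, $K$ is nondecreasing and $\Cc$ is convex. This solution was constructed in \cite{CKS,Peng} and gives super-replication prices under portfolio constraints. The constraint acts through the facelift $F_\Cc[g]$, the least function above $g$ with gradient in $\Cc$ (see \cite{BCS,BEM}).

Kharroubi, Lim and Warin \cite{KLW} replace this least function by the closest one-hidden-layer network that lies above $g$ and has its gradient in $\Cc$, up to a tolerance and on a large ball. They prove convergence as the number $m$ of neurons goes to infinity, with no estimate on $m$.

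One could hope that $m$ may be taken polynomial in $d$. Indeed, facelifts are Lipschitz, and Lipschitz functions are approximated in mean square, at fixed accuracy, with $d^{O(1)}$ neurons. This is proved in \cite{HSSV} on the cube, and follows from the Hermite expansion for the Gaussian law. The case of a payoff which is itself a small network looks especially favourable.

We show that this case is as hard as any. Let $X$ be a Brownian motion, $f=0$ and $\Cc$ the unit ball. For an error level $\Delta$, we construct a portfolio of $O(d^3/\Delta^2)$ butterfly spreads which is overpriced by nearly $\Delta$ by every feasible network with
\[
m\le\big(c\sqrt d/\Delta\big)^d
\]
neurons (Theorem \ref{lower}). Conversely, $(C\sqrt d/\Delta)^d$ neurons give a feasible network within $\Delta$ of the facelift, for every payoff (Theorem \ref{upper}). An exponential lower bound persists before maturity, where the value function is smooth.

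Depth does not help. A bound of the same type holds for any architecture, with a less structured payoff (Theorem \ref{vc}). If pseudorandom generators exist, small butterfly portfolios also defeat all networks of polynomial description length (Theorem \ref{prg}). If domination is dropped, on the other hand, two hidden layers of polynomial width suffice (Theorem \ref{two}).

Lower bounds for unconstrained networks with one hidden layer have a long history. Maiorov \cite{Mai} found the worst-case rate on Sobolev balls in fixed dimension. Bounds exponential in $d$ for functions with a short description start with Eldan and Shamir \cite{ES}, who use a heavy-tailed law. Daniely \cite{Dan} obtains $2^{\Omega(d\log d)}$ for a rapidly oscillating target, under a restriction on the weights. The weights are also restricted in \cite{SRV} and, for the Gaussian law, in \cite{BGO}. Bounds on compact domains with unrestricted weights appeared recently in \cite{Saf,Prod}. All these works exhibit a target that is far from small networks in $L^2$, and no such target exists at fixed accuracy in our setting. Our facelift is in fact exponentially close to zero in $L^2$. We know of no earlier width estimate for the problem of \cite{KLW}.

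The proof has two parts. First, the supremum defining the facelift acts as an existential quantifier. As in the Cook--Levin theorem, we use it to guess auxiliary variables, which are stored in the low-order digits of the coordinates. A sum of ridge functions can then single out the solutions of a system of quadratic congruences. Second, a Lipschitz network $N$ cannot distinguish these solutions from typical points, because the kernel $N(x+y)$ is close to a kernel of low rank. This part combines the spectral method for approximate rank from communication complexity (see \cite{LS}) with polynomial kernels on the sphere, in the spirit of \cite{NS}.

Our results concern the constrained problem whose convergence is proved in \cite{KLW}, and not the penalized training used in its experiments. The constants are not optimized and give no information in small dimension.

Section \ref{s2} sets the framework. Section \ref{s3} contains the lower bound and Section \ref{s4} the matching upper bound. Deeper networks are treated in Section \ref{s5}. Two facts on ridge polynomials are proved in the Appendix.

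\section{Constrained BSDEs and the neural network facelift}\label{s2}
\subsection{The constrained BSDE}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell^p$ norm and $B(R)$ for the closed Euclidean ball of radius $R$ centered at $0$. We work under the following assumption.

\medskip
\noindent\textbf{(H$\Cc$)} The set $\Cc$ is closed and convex, and $[-d^{-1/2},d^{-1/2}]^d\subset\Cc\subset B(1)$.
\medskip

Up to a common scaling of $g$ and $\Cc$, this covers centered balls and cubes. The support function $\delta_\Cc(y)=\sup_{z\in\Cc}z\cdot y$ satisfies
\begin{equation}\label{gauge}
|y|_1/\sqrt d\le\delta_\Cc(y)\le|y|.
\end{equation}
The facelift of a bounded function $\varphi$ is
\[
F_\Cc[\varphi](x)=\sup_{y\in\R^d}\{\varphi(x+y)-\delta_\Cc(y)\}.
\]
The operator $F_\Cc$ is monotone and idempotent. Its fixed points are the bounded Lipschitz functions with gradient in $\Cc$ almost everywhere.

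We take $X=W$, $f=0$ and a bounded Lipschitz payoff $g$, so that all the assumptions of \cite{KLW} on the data hold. Then $Y_t=v(t,W_t)$ for $t<T$, with
\begin{equation}\label{value}
v(t,x)=\E\big[F_\Cc[g](x+W_{T-t})\big],
\end{equation}
see \cite[Section 3.3, Example 4]{CEK}. Since $v(t,\cdot)$ is a fixed point of $F_\Cc$, the discretely constrained BSDE of \cite{KLW} is given by \eqref{value} on $[0,T]$ for every grid. Discretizing the constraint therefore causes no error. Unless otherwise stated, $T=1$.

\subsection{Related optimization problem}
Let $\mathfrak{NN}^\rho_m$ be the set of networks $\lambda_0+\sum_{i=1}^m\lambda_i\rho(\alpha_i\cdot x+\beta_i)$ with a continuous activation function $\rho$. It is contained in the set of sums of $m$ ridge functions,
\[
\mathfrak R_m=\Big\{x\mapsto\sum_{i=1}^m\rho_i(\alpha_i\cdot x):\ \alpha_i\in\R^d,\ \rho_i\in C(\R,\R)\Big\}.
\]
Set $\xi=W_1$. In \cite[Section 4.1]{KLW}, the facelift of $\varphi$ is approximated by minimizing
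\begin{equation}\label{objective}
J(N)=\E\big[|N-\varphi|^2(\xi)\,\1_{B(1/\eps)}(\xi)\big]
\end{equation}
over networks $N$ with $m$ neurons such that
\begin{equation}\label{constraints}
DN\in\Cc+B(\eps)\quad\text{and}\quad N\ge\varphi-\eps\qquad\text{a.e. on }B(1/\eps).
\end{equation}
The tolerance $\eps$ is then sent to $0$. We set
\[
B=B(3\sqrt d),\qquad\E_B[\psi]=\E[\psi(\xi)\,|\,\xi\in B].
\]

\begin{Definition}
Let $\eps\ge0$. A function $N$ is $\eps$-feasible for $\varphi$ if it is $2$-Lipschitz on $B$ and $N\ge\varphi-\eps$ on $B$.
\end{Definition}

For continuous $\varphi$ and $\eps\le1/(3\sqrt d)$, every locally Lipschitz function satisfying \eqref{constraints} is $\eps$-feasible. Our lower bounds hold for all feasible networks, so they do not depend on the loss function or on the optimizer.

\section{Lower bound on the number of neurons}\label{s3}
\subsection{Portfolios of butterfly spreads}
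We fix an integer $\lambda\ge1$, finite sets $S_1,\dots,S_n\subset\lambda^{-1}\Z$ and vectors $a_1,\dots,a_n\in\Z^d$, the first $d$ of which form the canonical basis. We suppose that
\[
A=\{x\in\R^d:\ a_k\cdot x\in S_k\text{ for }k=1,\dots,n\}
\]
is not empty. For $\Delta>0$, we set $\bar a=\max_k|a_k|_\infty$, $\kappa=\max(2\lambda\bar a,1/\Delta)$ and
\begin{equation}\label{payoff}
g_0(x)=\Delta\Big(1-n+\sum_{k=1}^n\sum_{s\in S_k}\big(1-\kappa|a_k\cdot x-s|\big)^+\Big).
\end{equation}
This is a bounded ReLU network with one hidden layer and $3\sum_k\#S_k$ neurons.

\begin{Proposition}\label{butterfly}
We have $g_0\le\Delta$, with equality on $A$, and
\begin{equation}\label{explicit}
F_\Cc[g_0^+](x)=\Big(\Delta-\min_{x'\in A}\delta_\Cc(x'-x)\Big)^+.
\end{equation}
\end{Proposition}
\begin{proof}
Let $e_k=\dist(a_k\cdot x,S_k)$. Since $\kappa\ge2\lambda$, the butterflies with the same index $k$ do not overlap. Hence
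\[
g_0(x)=\Delta\Big(1-\sum_k\min(1,\kappa e_k)\Big),
\]
which gives the first claim.

Suppose that $g_0(x)>0$, so that $\sum_ke_k<1/\kappa$. For $i\le d$, let $x_i'$ be the point of $S_i$ closest to $x_i$. Then, for every $k$,
\[
\dist(a_k\cdot x',S_k)\le e_k+\bar a|x-x'|_1<2\bar a/\kappa\le1/\lambda.
\]
As $a_k\cdot x'\in\lambda^{-1}\Z$, we get $x'\in A$. Moreover,
\[
g_0(x)\le\Delta-\Delta\kappa|x-x'|_1\le\Delta-\delta_\Cc(x'-x).
\]
So the right-hand side of \eqref{explicit} dominates $g_0^+$. It is a fixed point of $F_\Cc$, because $\delta_\Cc$ is subadditive and nonnegative. It therefore dominates $F_\Cc[g_0^+]$. The reverse inequality follows by taking $y=0$ and $y=x'-x$, $x'\in A$, in the definition of $F_\Cc$.
\end{proof}

\subsection{Quadratic congruences and sums of ridge functions}
Let $q$ be an odd prime and $1\le r\le d$. For $w\in\F_q^d$, let $\|w\|_0$ be the number of nonzero coordinates of $w$. We fix a matrix $M\in\F_q^{r\times d}$ such that
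\begin{equation}\label{good}
\sum_{u\in\F_q^r\setminus\{0\}}\big(2/\sqrt q\big)^{\|M^\top u\|_0}\le q^r\big(3/\sqrt q\big)^d.
\end{equation}
Such a matrix exists by the usual averaging argument of coding theory. Indeed, if $M$ is uniformly distributed, so is $M^\top u$, and each term has mean at most $(1/q+2/\sqrt q)^d$. We define
\[
D=\Big\{x\in\R^d:\ M\big(\lfloor qx_i\rfloor^2\big)_{i\le d}=0\bmod q\Big\},\qquad D_0=D\cap B(2\sqrt d).
\]
The set $D$ is a union of cubes of side $1/q$, and it contains $0$.

\begin{Proposition}\label{mixing}
Let $d$ be larger than an absolute constant, and let $m\le324^{-d}q^{d-2r}$. If $N\in\mathfrak R_m$ is $L$-Lipschitz on $B$, then
\[
\E_B[N]\ge\inf_{D_0}N-Le^{-d/8}.
\]
\end{Proposition}

The proof uses the following lemma. Let $\xi',\xi''$ be independent with law $\mu=\mathcal N(0,\frac12I_d)$. For $w\in\F_q^d$, set
\[
H_w(x)=\prod_{i=1}^dh_{w_i}(x_i),\qquad h_b(t)=\exp\big(2\pi\mathrm i\,b\lfloor qt\rfloor^2/q\big).
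\]

\begin{Lemma}\label{gauss}
If $\Phi\in L^2(\mu\otimes\mu)$ is a kernel of rank at most $\ell$, then
\[
\big|\E[\Phi(\xi',\xi'')H_w(\xi'+\xi'')]\big|\le\sqrt\ell\,\|\Phi\|_{L^2(\mu\otimes\mu)}\big(2/\sqrt q\big)^{\|w\|_0}.
\]
\end{Lemma}
\begin{proof}
Let $b\ne0$. The function $h_b$ is $1$-periodic, with Fourier coefficients
\[
\hat h_b(k)=\sum_{j=0}^{q-1}e^{2\pi\mathrm i(bj^2-kj)/q}\int_0^{1/q}e^{-2\pi\mathrm ikt}dt.
\]
The Gauss sum has modulus $\sqrt q$, so $|\hat h_b(k)|\le q^{-1/2}$. By Parseval's identity, the kernel $h_b(s+t)$ has operator norm at most $q^{-1/2}$ on $L^2([0,1])$.

A Gaussian density $p$ on $\R$ with variance at least $1/2$ is unimodal, and hence satisfies
\begin{equation}\label{periodic}
\sum_{j\in\Z}p(t+j)\le1+\max p\le2.
\end{equation}
Take the centered density with variance $1/2$. For $\psi\in L^2(p\,dt)$, set $\tilde\psi(t)=\sum_j(\psi p)(t+j)$. The Cauchy--Schwarz inequality gives $\|\tilde\psi\|_{L^2([0,1])}\le\sqrt2\|\psi\|_{L^2(p\,dt)}$. Since
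\[
\iint_{\R^2}(\psi_1p)(s)(\psi_2p)(t)h_b(s+t)\,dsdt=\iint_{[0,1]^2}\tilde\psi_1(s)\tilde\psi_2(t)h_b(s+t)\,dsdt,
\]
the kernel $h_b(s+t)$ has norm at most $2/\sqrt q$ on $L^2(p\,dt)$. For $b=0$ its norm is $1$.

Operator norms multiply under tensor products, so $H_w(x+y)$ has norm at most $(2/\sqrt q)^{\|w\|_0}$ on $L^2(\mu)$. We apply this to each term of the singular value decomposition of $\Phi$. The singular values sum to at most $\sqrt\ell\|\Phi\|_{L^2}$, which gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mixing}]
Subtracting a constant, we suppose that $\inf_{D_0}N=0$. Then $|N|\le6L\sqrt d$ on $B$.

\medskip\noindent\emph{Step 1. Reduction to a kernel of low rank.}
We apply Lemma \ref{ridge} with $k=2d\,4^d$, and add a constant. This gives a sum $Q$ of $m$ ridge polynomials of degree at most $k$ with
\[
N\le Q\le N+6L\sqrt d\,2^{-d}\quad\text{on }B.
\]
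For a univariate polynomial $P$ of degree at most $k$, we have
\[
P(\alpha\cdot x+\alpha\cdot y)=\sum_{j=0}^k(\alpha\cdot x)^jP^{(j)}(\alpha\cdot y)/j!.
\]
Therefore the kernel
\[
\Phi(x,y)=Q(x+y)\1_{|x|\le\sqrt d}\1_{|y|\le\sqrt d}
\]
has rank at most $m(k+1)\le9^dm$. It is bounded by $12L\sqrt d$, and it is nonnegative when $x+y\in D$.

\medskip\noindent\emph{Step 2. Lower bound on the mean of $\Phi$.}
By orthogonality of characters, $q^r\1_D=1+\sum_{u\ne0}H_{M^\top u}$. Lemma \ref{gauss} and \eqref{good} give
\[
0\le q^r\,\E[\Phi(\xi',\xi'')\1_D(\xi'+\xi'')]\le\E[\Phi(\xi',\xi'')]+12L\sqrt d\,\sqrt m\,q^r\big(9/\sqrt q\big)^d.
\]
By the assumption on $m$, the last term is at most $12L\sqrt d\,2^{-d}$.

\medskip\noindent\emph{Step 3. Conclusion.}
The sum $\xi'+\xi''$ has the law of $\xi$. Chernoff's bound gives $\P(|\xi'|>\sqrt d)\le(2/e)^{d/2}$. Hence
\begin{align*}
\E[N(\xi)\1_B(\xi)]&\ge\E[\Phi(\xi',\xi'')]-6L\sqrt d\,2^{-d}-12L\sqrt d\,(2/e)^{d/2}\\
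&\ge-30L\sqrt d\,(2/e)^{d/2}.
\end{align*}
The result follows from $\P(\xi\in B)\ge1/2$ and $\frac12\log(e/2)>\frac18$.
\end{proof}

\subsection{Error of the approximation scheme}
\begin{Theorem}\label{lower}
For every $\eta\in(0,1)$, there exist $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $e^{-d/10}\le\Delta\le c\sqrt d$. Then there is a network $g_0$ of the form \eqref{payoff}, with maximum $\Delta$ and at most $3000\,d^3/(\eta\Delta)^2$ neurons, such that:
\begin{enumerate}
\item[(i)] $\P\big(F_\Cc[g_0^+](\xi)>0\big)\le2^{-d}$;
\item[(ii)] if $m\le(c\sqrt d/\Delta)^d$ and $N\in\mathfrak R_m$ is $\eps$-feasible for $g_0$, then
\[
\E_B[N]\ge(1-\eta)\Delta-\eps.
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
\emph{Step 1. Choice of the parameters.}
Set $\Lambda=128e/\eta$ and $c=(36\Lambda)^{-2}$. By Bertrand's postulate, there is a prime $q$ with
\begin{equation}\label{prime}
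\frac{4\sqrt d}{\eta\Delta}\le q\le\frac{8\sqrt d}{\eta\Delta}.
\end{equation}
Then $1/c\le q\le2^d$ if $d_0$ is large enough. Let $r$ be the least integer with $q^r\ge\Lambda^d$. We have $r\le d$ and $q^r\le(2\Lambda)^d$, so that
\begin{equation}\label{width}
324^{-d}q^{d-2r}\ge(cq)^d\ge(c\sqrt d/\Delta)^d.
\end{equation}
We take $M$ satisfying \eqref{good}. The right-hand side of \eqref{good} is at most $6^{-d}<1$. Hence $M^\top u\ne0$ for all $u\ne0$, and $M$ has rank $r$.

\medskip\noindent\emph{Step 2. Construction of the payoff.}
We identify $\F_q$ with $\{0,\dots,q-1\}$. In each interval $[j/q,(j+1)/q)$ we mark the point
\[
t_j=\frac jq+\frac{j^2\bmod q}{q^2},\qquad j\in\Z.
\]
Let $a_{d+1},\dots,a_{d+r}$ be the rows of $M$. If $x=(t_{j_1},\dots,t_{j_d})$, then $a_k\cdot x\in q^{-1}\Z$ if and only if $\sum_ia_{k,i}j_i^2=0\bmod q$. The set
\[
\tilde A=\big\{x\in\{t_j:j\in\Z\}^d:\ a_k\cdot x\in q^{-1}\Z\text{ for }k>d\big\}
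\]
thus consists of one point in each cube of $D$.

We define $g_0$ by \eqref{payoff}, with $\lambda=q^2$, $n=d+r$ and
\[
S_k=\begin{cases}\{t_j:j\in\Z\}\cap[-3\sqrt d,3\sqrt d],&k\le d,\\ q^{-1}\Z\cap[-3qd,3qd],&k>d.\end{cases}
\]
Then $0\in\tilde A\cap B\subset A\subset\tilde A$. Moreover $\sum_k\#S_k\le15q^2d^2$, and \eqref{prime} gives the stated number of neurons.

\medskip\noindent\emph{Step 3. Proof of (i).}
The set $\tilde A$ is $\Z^d$-periodic. Choose $r$ independent columns of $M$. Once the other $d-r$ coordinates of $j\in\F_q^d$ are fixed, the equations determine the squares of the remaining ones. So $\tilde A$ has at most $2^rq^{d-r}$ points per period.

By \eqref{explicit} and \eqref{gauge}, the event in (i) implies that $\xi$ is within $\ell^1$ distance $\Delta\sqrt d$ of $\tilde A$. By \eqref{periodic}, the density of $\xi$ modulo $\Z^d$ is at most $2^d$. Using $d!\ge(d/e)^d$, the probability is at most
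\[
2^d\,2^rq^{d-r}\frac{(2\Delta\sqrt d)^d}{d!}\le q^{-r}\Big(\frac{8eq\Delta}{\sqrt d}\Big)^d\le q^{-r}\Big(\frac\Lambda2\Big)^d\le2^{-d}.
\]

\medskip\noindent\emph{Step 4. Proof of (ii).}
If $x\in D_0$, the marked point of its cube belongs to $\tilde A\cap B$. Hence
\begin{equation}\label{close}
\dist(x,A)\le\sqrt d/q\le\eta\Delta/4,\qquad x\in D_0.
\end{equation}
At this marked point $N\ge\Delta-\eps$. Since $N$ is $2$-Lipschitz on $B$, we get $N\ge\Delta-\eps-\eta\Delta/2$ on $D_0$. By \eqref{width}, Proposition \ref{mixing} applies. It gives (ii), because $2e^{-d/8}\le\eta\Delta/2$ if $d_0$ is large enough.
\end{proof}

The theorem applies to every payoff $g$ with $g_0\le g\le F_\Cc[g_0^+]$. Indeed, feasibility for $g$ implies feasibility for $g_0$, and $F_\Cc[g]\le F_\Cc[g_0^+]$. For $N$ as in (ii), we obtain
\begin{equation}\label{bias}
\E_B\big[N-F_\Cc[g]\big]\ge(1-\eta-2^{1-d})\Delta-\eps.
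\end{equation}
Three choices are of interest. The payoff $g_0$ is a small, though steep, one-hidden-layer network. The payoff $g_0^+$ takes values in $[0,\Delta]$. The payoff $F_\Cc[g_0^+]$ is in addition $1$-Lipschitz and already satisfies the constraint.

The scheme of \cite[Section 4.2]{KLW} starts from a minimizer of \eqref{objective}--\eqref{constraints} for $\varphi=g$, truncated at a bound for $|v|$. The next result shows that this minimizer is essentially the cash super-hedge $\max g$.

\begin{Corollary}
In the setting of Theorem \ref{lower}, let $d$ be large enough, let $g$ be $g_0^+$ or $F_\Cc[g_0^+]$, and suppose that $0<\eps\le\min(\eta\Delta,1/(3\sqrt d))$ and $m\le(c\sqrt d/\Delta)^d$. Let $N\in\mathfrak R_m$ be $\eps$-feasible for $g$, with $J(N)\le J(\Delta)$. Set $\mathcal V=(N\wedge\Delta)\vee(-\Delta)$. Then
\[
\E_B[|N-\Delta|^2]\le5\eta\Delta^2,\qquad\E[\mathcal V(\xi)]\ge(1-3\sqrt\eta)\Delta,\qquad Y_0\le2^{-d}\Delta.
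\]
\end{Corollary}
\begin{proof}
We have $J(N)\le\Delta^2$, $\E[g^2(\xi)]\le2^{-d}\Delta^2$ and $\P(\xi\in B)\to1$. Hence $\E_B[N^2]\le(1+\eta)\Delta^2$ for large $d$. Together with $\E_B[N]\ge(1-2\eta)\Delta$, this gives the first bound. The second follows from $|\mathcal V-\Delta|\le|N-\Delta|$ and $|\mathcal V|\le\Delta$. The third follows from \eqref{value} and (i).
\end{proof}

Since the constant $\Delta$ satisfies \eqref{constraints}, the corollary covers every minimizer. The global error of \cite[Section 4.3]{KLW} includes the mean square error at maturity. It is therefore at least of order $\Delta^2$, whatever the grids and the other networks.

Knowing the terminal facelift exactly does not avoid the exponential cost, which reappears at earlier dates.

\begin{Corollary}
Let $\Cc=B(1)$. There is $c'>0$ such that, for large $d$, $1/d\le\tau\le c'$ and $T=1+\tau$, some $1$-Lipschitz payoff $g:\R^d\to[0,1]$ has the following property. We have $Y_0=\E[v(1,\xi)]\le2^{-d}$, whereas
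\[
\E_B[N]\ge1-\eps-3e^{-d/8}
\]
for all $m\le(c'/\tau)^{d/2}$ and all $N\in\mathfrak R_m$ that are $\eps$-feasible for $v(1,\cdot)$.
\end{Corollary}
\begin{proof}
We use the construction of Theorem \ref{lower} with $\eta=1/2$ and $\Delta=4\sqrt{\tau d}\ge4$. Set $c'=(c/4)^2$ and $g=1\wedge(\Delta-\dist(\cdot,A))^+$. By \eqref{periodic}, Step 3 applies to $W_T$ in place of $\xi$, so $Y_0\le2^{-d}$.

If $x\in D_0$ and $|y|\le2\sqrt{\tau d}$, then \eqref{close} gives $\dist(x+y,A)\le5\Delta/8\le\Delta-1$. Thus $v(1,\cdot)\ge\P(|\xi|\le2\sqrt d)\ge1-e^{-d/2}$ on $D_0$. We conclude by Proposition \ref{mixing}.
\end{proof}

\section{Optimality of the lower bound}\label{s4}
For the upper bounds we make the following assumption, which holds for $\tanh$.

\medskip
\noindent\textbf{(H$\rho$)} The function $\rho$ is $C^\infty$ and is not a polynomial.

\begin{Theorem}\label{upper}
Suppose that \textbf{(H$\rho$)} holds. Let $g$ be bounded, $R\ge1$ and $0<\Delta\le R$. There is $N\in\mathfrak{NN}^\rho_m$, with $m\le(CR/\Delta)^d$ for an absolute constant $C$, such that
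\[
DN\in\Cc\quad\text{and}\quad F_\Cc[g]\le N\le F_\Cc[g]+\Delta\qquad\text{on }B(R).
\]
\end{Theorem}

For $R=3\sqrt d$ and $\eps=0$, this matches Theorem \ref{lower} over its whole range of $\Delta$, up to the constant inside the $d$-th power.

\begin{proof}
Set $h=F_\Cc[g]$. We may suppose that $h(0)=0$, so that $|h|\le R$ on $B(R)$.

\medskip\noindent\emph{Step 1. Smoothing by Jackson's kernel.}
Let $\zeta$ have independent coordinates with density proportional to $(\sin(\omega t)/t)^4$, where $\omega=4\sqrt d/\Delta$. Their variance is $3/(4\omega^2)$. The function $H(x)=\E[h(x+\zeta)]$ therefore satisfies $|H-h|\le\Delta/4$, and $DH\in\Cc$ by convexity.

The Fourier transform of $H$ is supported in $[-4\omega,4\omega]^d\subset B(\Omega)$, where $\Omega=16d/\Delta$. Since $|DH|\le1$, Bernstein's inequality gives $|\partial_u^j\partial_{u'}H|\le\Omega^j$ for all unit vectors $u,u'$.

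\medskip\noindent\emph{Step 2. Approximation by a network.}
Let $Q$ be the Taylor polynomial of $H$ at $0$ of degree $k=\lceil e^2\Omega R\rceil$. On $B(R)$ we have
\[
|DQ-DH|\le(\Omega R)^k/k!\le e^{-k},\qquad|Q-H|\le Re^{-k}.
\]
Lemma \ref{poly} gives a network $N_0$ with $|N_0-Q|+|DN_0-DQ|\le e^{-k}$ on $B(R)$. Its width is at most
\[
d\binom{k+d}d\le d\big(e(1+k/d)\big)^d\le(CR/\Delta)^d.
\]

\medskip\noindent\emph{Step 3. Restoring the constraints.}
Since $B(d^{-1/2})\subset\Cc$, we have $DN_0\in(1+s)\Cc$ on $B(R)$, with $s=2\sqrt d\,e^{-k}$. Moreover, on this ball,
\[
\Big|\frac{N_0}{1+s}-h\Big|\le\frac\Delta4+(R+1)e^{-k}+sR\le\frac\Delta4+\frac{4\sqrt d\,R}k\le\frac\Delta2.
\]
We take $N=N_0/(1+s)+\Delta/2$.
\end{proof}

We deduce the order of the width for the problem of \cite{KLW}. Take $\Cc=B(1)$ and $\eps=1/(3\sqrt d)$. As the infimum need not be attained, we call a solution any network of $\mathfrak{NN}^\rho_m$ that satisfies \eqref{constraints} and minimizes \eqref{objective} up to $\eps$. For $\gamma\in(0,1)$, let $m^*(d,\gamma)$ be the least $m$ such that, for all Lipschitz $\varphi:\R^d\to[0,1]$, all solutions satisfy $\E_B[|N-F_\Cc[\varphi]|^2]\le\gamma^2$.

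\begin{Corollary}
Under \textbf{(H$\rho$)}, for every fixed $\gamma\in(0,1)$,
\[
\log m^*(d,\gamma)=\tfrac d2\log d+O(d).
\]
\end{Corollary}
\begin{proof}
The lower bound follows from \eqref{bias} with $g=g_0^+$, $\Delta=1$ and $\eta=(1-\gamma)/2$.

For the upper bound, take $m$ as in Theorem \ref{upper}, with $R=3\sqrt d$ and $\Delta=\gamma^2/4$. Let $N$ be a solution, and set $\psi=N-F_\Cc[\varphi]$ and $\phi=F_\Cc[\varphi]-\varphi\in[0,1]$. Comparing $N$ with the network of Theorem \ref{upper}, we get
\[
\E_B[(\phi+\psi)^2]\le\E_B[(\phi+\Delta)^2]+2\eps.
\]
Hence $\E_B[\psi^2]\le3\Delta+2\eps+2\E_B[\psi^-]$.

Only points with $|y|\le1$ matter in the definition of $F_\Cc[\varphi]$. So \eqref{constraints} gives $\psi\ge-2\eps$ on $B(3\sqrt d-1)$, and $\psi\ge-2$ on $B$. Thus $\E_B[\psi^-]\to0$ uniformly in $\varphi$, and $\E_B[\psi^2]\le\gamma^2$ for large $d$.
\end{proof}

\section{Networks with several hidden layers}\label{s5}
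\subsection{Lower bounds for any depth}
If the payoff need not have a short description, a lower bound follows from the $\eps$-net theorem \cite{HW,BEHW}, which we use in the following form. Given a probability measure, a countable family of measurable sets with VC dimension at most $\nu\ge1$, and $\theta\in(0,1/2]$, some set of at most $C\nu\theta^{-1}\log(1/\theta)$ points meets every member of measure greater than $\theta$. Here $C$ is absolute.

\begin{Theorem}\label{vc}
There is an absolute constant $c>0$ with the following property. Let $\mathcal H$ be a class of continuous functions on $B$ such that the sets $\{N<t\}$, $N\in\mathcal H$, $t\in\R$, have VC dimension at most $\nu$, where $1\le\nu\le(c\sqrt d/\Delta)^d$. Then there is $g=F_\Cc[g]$, with values in $[0,\Delta]$ and $\P(g(\xi)>0)\le2^{-d}$, such that
\[
\P\big(N(\xi)<\Delta-\eps\,|\,\xi\in B\big)\le2^{-d}
\]
for every $N\in\mathcal H$ with $N\ge g-\eps$ on $B$.
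\end{Theorem}
\begin{proof}
We apply the $\eps$-net theorem to the law of $\xi$ given $\xi\in B$, with $\theta=2^{-d}$. We use rational $t$ and a countable uniformly dense subset of $\mathcal H$. This gives a nonempty set $A\subset B$ with at most $C_1^d\nu$ points, where $C_1$ is absolute. By approximation, $A$ meets every set $\{N<t\}$ of measure greater than $2^{-d}$.

Let $g$ be the right-hand side of \eqref{explicit}. If $N\ge g-\eps$ on $B$, then $\{N<\Delta-\eps\}$ misses $A$, which gives the last claim. Finally, by \eqref{gauge},
\[
\P(g(\xi)>0)\le C_1^d\nu\,(2\Delta\sqrt d)^d/d!\le(2eC_1c)^d.
\]
We take $c=1/(4eC_1)$.
\end{proof}

ReLU networks with $p$ parameters and $L$ layers have $\nu=O(pL\log p)$ by \cite{BHLM}. At fixed accuracy and polynomial depth, they therefore need $\exp(\frac d2\log d-O(d))$ parameters.

For small payoffs and arbitrary depth, our result is conditional. We use the following standard assumption. By \cite{HILL}, it holds if there exist one-way functions secure against circuits of polynomial size.

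\medskip
\noindent\textbf{(HG)} There are maps $G_n:\{0,1\}^n\to\{0,1\}^{4n}$, computed by circuits of polynomial size, such that every family of circuits of polynomial size distinguishes the image of a uniform string from a uniform string with advantage $o(1)$.

\begin{Theorem}\label{prg}
Suppose that \textbf{(HG)} holds and $\Cc=B(1)$. There are networks $g_n$ of the form \eqref{payoff}, with maximum $1$ and with dimension $d\ge4n$ and width polynomial in $n$, such that $\P(F_\Cc[g_n^+](\xi)>0)\to0$ and the following holds. Let $N_n$ be ReLU networks of any depth, with rational weights and polynomial description length. If $N_n$ is $\eps_n$-feasible for $g_n$ and $\eps_n\to0$, then $\P(N_n(\xi)\ge1-\eta)\to1$ for every $\eta>0$.
\end{Theorem}
\begin{proof}
\emph{Step 1. Construction of the payoff.}
We write $G_n$ as a NAND circuit with $d$ wires, and with a set $O$ of $4n$ distinct output wires. Bits $b,b',b''$ satisfy $b''=\mathrm{NAND}(b,b')$ if and only if $b+b'+2b''\in\{2,3\}\bmod4$. We use \eqref{payoff} with $\Delta=1$, $\lambda=d$ and the following conditions:
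\begin{itemize}
\item $d\,x_j\in\{0,1\}+4\Z$ for $j\notin O$;
\item $d\,x_j\in\1_{x_j>0}+4\Z$ for $j\in O$;
\item $d\,(x_i+x_j+2x_k)\in\{2,3\}+4\Z$ for each gate with inputs $i,j$ and output $k$.
\end{itemize}
All the corresponding sets $S_k$ are truncated to $[-12\sqrt d,12\sqrt d]$.

Set $\pi(x)=(\1_{x_j>0})_{j\in O}$. If $x\in A$, then $\pi(x)$ is in the range of $G_n$. By Markov's inequality, $\xi$ is within distance $1$ of a given fibre of $\pi$ with probability at most $e\,\E[e^{-(\xi_1^+)^2}]^{4n}$. So \eqref{explicit} gives
\[
\P(F_\Cc[g_n^+](\xi)>0)\le e\,2^n\Big(\frac12+\frac1{2\sqrt3}\Big)^{4n}\longrightarrow0.
\]

\medskip\noindent\emph{Step 2. A feasible network gives a test.}
Suppose that $|x|\le2\sqrt d$ and that $\pi(x)$ is in the range of $G_n$. Moving each coordinate by at most $4/d$, we reach a point of $A\cap B$. Hence $N_n(x)\ge1-\eps_n-8/\sqrt d$.

Given $y\in\{0,1\}^{4n}$, draw $\xi$ and change the signs of its coordinates in $O$ to obtain $x$ with $\pi(x)=y$. Accept if $|x|\le2\sqrt d$ and $N_n(\bar x)\ge1-\eta/2$, where $\bar x$ is $x$ rounded to $d^{-1}\Z^d$. For each value of $\xi$, this test is a circuit in $y$ of uniformly polynomial size. It accepts any $y$ in the range of $G_n$ with probability $1-o(1)$. By \textbf{(HG)} and averaging over $\xi$, it accepts a uniform $y$ with probability $1-o(1)$. In that case $x$ has the law of $\xi$. We conclude since $|N_n(x)-N_n(\bar x)|\le2/\sqrt d$ when the test accepts.
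\end{proof}

\subsection{Approximation without the domination constraint}
We finally show that, with two hidden layers, neither the facelift itself nor the gradient constraint is an obstacle. The result concerns representation and does not provide a training method.

\begin{Theorem}\label{two}
Suppose that \textbf{(H$\rho$)} holds and $\Cc=B(1)$. For every $\eta\in(0,1)$, there is $C$ with the following property. For all $d\ge2$ and $g:\R^d\to[0,1]$, some network $N$ with two hidden layers and at most $d^C$ neurons satisfies
\[
DN\in\Cc\text{ on }B,\qquad\E\big[|N-F_\Cc[g]|^2(\xi)\1_B(\xi)\big]^{1/2}\le11\eta.
\]
\end{Theorem}
\begin{proof}
Let $\|\cdot\|_2$ be the Gaussian $L^2$ norm. Set $\varphi=F_\Cc[g]$, $a=\sqrt{1-\eta^2}$ and $U\psi(x)=\E[\psi(ax+\eta\xi)]$. The operator $U$ preserves Gaussian means and contracts $\|\cdot\|_2$. Moreover,
\begin{equation}\label{ou}
DU\psi(x)=a\,U(D\psi)(x)=\frac a\eta\,\E[\xi\,\psi(ax+\eta\xi)],
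\end{equation}
so that $|DU\psi|^2\le\eta^{-2}U(\psi^2)$. The Hermite components of a $1$-Lipschitz function $\psi$ satisfy $\sum_kk\|\psi_k\|_2^2\le1$. In particular, $\|U^2\varphi-\varphi\|_2\le\eta$.

\medskip\noindent\emph{Step 1. A majorant for the gradient.}
Fix $\beta\in(0,1)$. Let $P$ be the Hermite truncation of $\arcsin(\varphi/2)$ at degree $\ell=\lceil4/\beta^2\rceil$, and set $h=2\sin P$. Then $\|h-\varphi\|_2\le\beta$ and $|DUh|\le\bar w:=2/\eta$. Choose a polynomial $\omega$ with $0\le\omega(s)-(\sqrt s-1)^+\le\beta$ on $[0,\bar w^2]$. Define
\[
w=\omega(|DUh|^2),\qquad V=Uw,\qquad H=U^2h.
\]
Then $0\le w\le\bar w$, $|H|\le2$ and $|DH|\le1+V$. Since $|DU\varphi|\le1$, we also have
\[
\E[V(\xi)]\le\beta+\|DU(h-\varphi)\|_2\le2\beta/\eta.
\]
Under a law with density at most $b$ with respect to the law of $\xi$, the mean has norm at most $\sqrt{2\log b}$, by Jensen's inequality for exponential moments. Applied in \eqref{ou} to the density $w(ax+\eta\,\cdot)/V(x)$, this gives
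\[
|DV|\le\eta^{-1}V\sqrt{2\log(\bar w/V)},
\]
where the right-hand side is $0$ if $V=0$.

\medskip\noindent\emph{Step 2. A slowly varying cutoff.}
The function $1/(s\sqrt{\log(\bar w/s)})$ is not integrable at $0$. Hence there are $s_0>0$ and a $C^1$ function $\chi_0:[0,\bar w]\to[0,1]$, depending only on $\eta$, such that
\[
\chi_0=1\text{ on }[0,s_0],\qquad\chi_0=0\text{ on }[\eta,\bar w],\qquad|\chi_0'(s)|\,s\sqrt{2\log(\bar w/s)}\le\eta^2.
\]
By Step 1, $|D(\chi_0(V)H)|\le1+3\eta$ on $\R^d$. By Markov's inequality,
\[
\|\chi_0(V)H-\varphi\|_2\le2\sqrt{2\beta/(\eta s_0)}+\beta+\eta.
\]
We choose $\beta$, depending only on $\eta$, so that this is at most $2\eta$. The functions $V$, $H$ and their gradients are bounded in terms of $\eta$. So there is a polynomial $\chi$, depending only on $\eta$, such that $\chi(V)H$ is within $\eta$ of $\chi_0(V)H$ in $C^1$.

\medskip\noindent\emph{Step 3. Sampling.}
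Consider the functions $x\mapsto\E[\Xi\cos\Pi(x)]$, where $\Pi$ is a random polynomial of degree at most $\ell$. We require that $\Xi$ and the coefficients of $\Pi$ have $L^p$ norms at most $d^{C(p,\eta)}$ for all finite $p$. This class contains $h$ and the constants. Up to changing $C(p,\eta)$, it is stable under sums, under $U$, and under products, by independent copies and the product formula for cosines. By \eqref{ou}, it is also stable under $\psi\mapsto|DU\psi|^2$. The function $\chi(V)H$ is obtained by a number of such operations depending only on $\eta$, so it has this form.

Below, $C$ depends only on $\eta$ and may change from line to line. We set $\Xi$ to zero when $\Xi$ or a coefficient of $\Pi$ exceeds $d^C$ in modulus. For $C$ large, this changes the function by at most $\eta/2$ in $C^1(B)$. The random function $\Xi\cos\Pi$ is then bounded by $d^C$ in $C^2(B)$.

We apply Hoeffding's inequality to its values and first derivatives on a $d^{-C}$-net of $B$, which has $\exp(O(d\log d))$ points. It follows that some average of $d^C$ independent copies is within $\eta$ of $\chi(V)H$ in $C^1(B)$.

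Finally, we replace the cosine by its Taylor polynomial of degree $d^C$. We apply Lemma \ref{poly} to this polynomial and to each sampled $\Pi$, with a further total error $\eta$ in $C^1(B)$. This gives a network $N_0$ with two hidden layers and $d^C$ neurons, such that $|DN_0|\le1+6\eta$ on $B$ and $\|(N_0-\varphi)\1_B\|_2\le5\eta$. We take $N=N_0/(1+6\eta)$.
\end{proof}

\appendix
\section{Approximation by ridge polynomials}
The first lemma uses the de la Vall\'ee Poussin kernel. It requires a Lipschitz bound on the sum only, and none on the individual terms. This is why Theorem \ref{lower} needs no restriction on the weights.

\begin{Lemma}\label{ridge}
Let $N(x)=\sum_{i=1}^m\rho_i(\alpha_i\cdot x)$ belong to $\mathfrak R_m$ and be $L$-Lipschitz on $B(R)$. For every $k\ge1$, there are univariate polynomials $P_i$ of degree at most $k$ such that
\[
\sup_{x\in B(R)}\Big|N(x)-\sum_{i=1}^mP_i(\alpha_i\cdot x)\Big|\le LR\sqrt{2d/k}.
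\]
\end{Lemma}
\begin{proof}
By scaling, we take $R=1$. Let $S$ be the unit sphere of $\R^{d+1}$, and let $\bar z$ denote the first $d$ coordinates of $z$. For $z\in S$, let $\mu_z$ be the probability on $S$ with density proportional to $z'\mapsto(1+z\cdot z')^k$. The normalizing constant does not depend on $z$.

The function $z\mapsto\int\rho_i(\alpha_i\cdot\bar z')\mu_z(dz')$ is given by a polynomial of degree at most $k$. This polynomial is invariant under the orthogonal maps fixing $(\alpha_i,0)$, so it is a polynomial in $\alpha_i\cdot\bar z$ and $|z|^2$. On $S$ it therefore equals $P_i(\alpha_i\cdot\bar z)$, with $\deg P_i\le k$.

Under $\mu_z$, the variable $(1-z\cdot z')/2=|z-z'|^2/4$ has law $\mathrm{Beta}(d/2,k+d/2)$. Hence
\[
\Big|N(\bar z)-\int N(\bar z')\mu_z(dz')\Big|\le L\Big(\int|z-z'|^2\mu_z(dz')\Big)^{1/2}=L\sqrt{\frac{2d}{k+d}}.
\]
Every point of $B(1)$ is of the form $\bar z$ with $z\in S$.
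\end{proof}

The second lemma is classical, see \cite{Pin}.

\begin{Lemma}\label{poly}
Under \textbf{(H$\rho$)}, every polynomial of degree at most $k$ on $\R^d$ is a limit, in $C^1$ on compact sets, of networks in $\mathfrak{NN}^\rho_m$ with $m=d\binom{k+d}d$.
\end{Lemma}
\begin{proof}
Choose $\binom{k+d-1}{d-1}$ vectors $\alpha_i$ such that the powers $(\alpha_i\cdot x)^k$ span the homogeneous polynomials of degree $k$. By differentiation, every polynomial of degree at most $k$ is a sum $\sum_iP_i(\alpha_i\cdot x)$ with $\deg P_i\le k$.

By the theorem of Corominas and Sunyer Balaguer (see \cite[Section 3]{Pin}), there is $\beta$ with $\rho^{(j)}(\beta)\ne0$ for all $j$. Consider the $j$-th difference quotient of $\lambda\mapsto\rho(\lambda t+\beta)$ at the nodes $0,s,\dots,js$. As $s\to0$, it converges to $t^j\rho^{(j)}(\beta)$ in $C^1$ on compact sets. So $k+1$ neurons suffice for each $P_i$, and $(k+1)\binom{k+d-1}{d-1}\le d\binom{k+d}d$.
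\end{proof}

\end{document}
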